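# A Sharp Logarithmic Effort–Accuracy Law for Unicycle Tracking of References with Recurrent Near-Stops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tariq, Ali, and Akhtar remove the zero-velocity singularity of dynamic feedback linearization with a relaxed quadratic program (QP) that exchanges tracking accuracy for control effort. We determine the best possible rate of this exchange, in the absence of actuator limits. Our references have bounded velocity, acceleration, and jerk, and satisfy two conditions on how their velocity is distributed near zero. Lissajous curves with irrational frequency ratio are examples. For such a reference, the least long-run average effort that gives root-mean-square position error $\varepsilon$ is $\frac{\Gamma}{3}\log\frac1\varepsilon+O(1)$, where $\Gamma$ is an explicit constant of the reference. For an ultimate position bound $\varepsilon$, the coefficient is $\Gamma/2$. The lower bound holds for all inputs, even with complete preview. A smooth, static, time-invariant feedback attains it from almost every initial state. When its slack penalty is increased and its other parameters are held fixed, the relaxed QP needs asymptotically at least twice the optimal effort for the position accuracy that it achieves.

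## I. INTRODUCTION

Dynamic feedback linearization (DFL) turns the position dynamics of a unicycle into a double integrator, but its turning command divides by the speed of the robot [2]. Tariq, Ali, and Akhtar [1] replace the exact inversion by a QP that penalizes both the input and a slack in the linearizing constraint. They obtain a locally Lipschitz, time-invariant feedback and study its ultimate error under a no-deadlock assumption. Accuracy is improved by raising the slack penalty.

Several other remedies are known. The turning law of the QP is a damped least-squares inverse, as used for manipulators [3], [4]. Look-ahead points [5] and transverse functions [6] give arbitrarily small tracking errors, and the look-ahead error can be removed for references with positive speed [7]. For thrust-directed vehicles, the singular terms can be switched off near the singularity [8], [9]. A recent continuation method crosses isolated transversal singularities with bounded inputs [10]. As far as we know, none of these works identifies the least effort that a given accuracy requires. The limits known from cheap control [11] have a different cause, namely unstable zero dynamics.

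This leads to the following question: *How much average control effort does the singularity force on every tracking controller, and does the relaxed QP attain that minimum?*

The question matters even for references that never stop. Along $y_{\rm ref}(t)=(\sin t,\sin\sqrt2\,t)$ the velocity is never zero, so exact tracking is possible. We show that exact or asymptotic tracking of this curve has infinite average effort. Informally, a near-stop with minimum speed $d$ costs turning energy of order $1/d$, and near-stops slower than $d$ occur at a rate of order $d$. Every scale of $d$ therefore contributes equally. The same heavy tail is classical for the phase derivative of Gaussian noise [12]. The control problem is to decide how many of these scales can be skipped when a small error is allowed.

Under Assumptions 1–3 below, and with unconstrained inputs, the contributions are:

1. a lower bound on the effort of every trajectory in terms of its long-run $L^s$ error, for $2\le s\le\infty$ (Theorem 1);
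2. a smooth static feedback that matches the position-error bound up to an additive constant, for each such $s$ and almost every initial state (Theorem 4);
3. a proof that the relaxed QP, with a large slack penalty and all other parameters fixed, loses at least a factor of two in the leading term (Theorem 6).

## II. NOTATION AND BACKGROUND

### A. Notation

The Euclidean norm is $|\cdot|$, and $g\times h=g_1h_2-g_2h_1$ for planar vectors. For a signal $g$ on $[0,\infty)$, let

$$
\langle g\rangle_T=\frac1T\int_0^Tg\,dt,\qquad \langle g\rangle=\limsup_{T\to\infty}\langle g\rangle_T .
$$

We write $\|g\|_s=\langle|g|^s\rangle^{1/s}$ for finite $s$, and $\|g\|_\infty=\limsup_{t\to\infty}|g(t)|$. These seminorms satisfy Hölder's inequality. We use the convention $1/\infty=0$.

The positive constants $C$ and $c$ may change from line to line. They may depend on the reference, on the exponents involved, and on parameters declared fixed. They do not depend on $\varepsilon$, $\mu$, $\rho$, $p$, or the trajectory of the robot.

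Throughout, $\chi$ is a fixed smooth nondecreasing function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

### B. The Extended Unicycle and the Relaxed QP

The state is $x=(y,\theta,v)\in\mathbb R^2\times\mathbb S^1\times\mathbb R$, the input is $u=(\omega,a)$, and

$$
\dot y=vn,\qquad \dot\theta=\omega,\qquad \dot v=a. \tag{1}
$$

Here $n=(\cos\theta,\sin\theta)$ and $n_\perp=(-\sin\theta,\cos\theta)$. For a planar vector $g$ we write $g_\parallel=n\cdot g$ and $g_\perp=n_\perp\cdot g$. A *trajectory* is any solution of (1) on $[0,\infty)$ with a locally square-integrable input.

For a reference $y_{\rm ref}$, put $w=\dot y_{\rm ref}$, $\alpha=\ddot y_{\rm ref}$, and $r=(y_{\rm ref},w,\alpha)$. The errors are $e=y-y_{\rm ref}$ and $\xi=(e,\dot e)$. Exact DFL imposes $\ddot y=\eta$, where $\eta=\alpha-K_d\dot e-K_pe$ and the gains are positive diagonal matrices.

With $Q=\operatorname{diag}(q_\omega,q_a)\succ0$, the controller of [1] solves

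$$
\min_{u,\delta}\ \tfrac12u^\top Qu+\tfrac p2|\delta|^2+B(x,r)\,a
\quad\text{s.t.}\quad an+v\omega n_\perp=\eta+\delta. \tag{2}
$$

The smooth bias $B$ satisfies $|B|\le\sqrt2\,\epsilon_a|\eta|$ for a parameter $\epsilon_a$. We need no other property of it.

Put $\sigma=\sqrt{q_\omega/p}$. Problem (2) separates in the basis $(n,n_\perp)$, and its solution is

$$
\omega=\frac{v\eta_\perp}{\sigma^2+v^2}=\frac{\dot y\times\eta}{\sigma^2+|\dot y|^2},\qquad a=\frac{p\eta_\parallel-B}{p+q_a}. \tag{3}
$$

Its closed loop therefore satisfies

$$
\ddot e+K_d\dot e+K_pe=\delta,\qquad
\delta_\perp=-\frac{\sigma^2\eta_\perp}{\sigma^2+v^2},\qquad
|\delta_\parallel|\le C\sigma^2|\eta|. \tag{4}
$$

## III. PROBLEM FORMULATION

We fix $Q$ and measure effort by the long-run average of the input cost in (2):

$$
J=\langle u^\top Qu\rangle/q_\omega\ \ge\ \langle\omega^2\rangle .
$$

Let $R=|w|$ be the speed of the reference. Where $R>0$, its turning rate is $\omega_r=(w\times\alpha)/R^2$.

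**Assumption 1.** The reference is $C^2$, with $|w|\le V$ and $|\alpha|\le Y$, and $\alpha$ is globally Lipschitz.

**Assumption 2.** For all $\rho>0$,

$$
\langle\mathbf 1_{\{R\le\rho\}}\rangle\le C\rho^2. \tag{5}
$$

**Assumption 3.** There is $\Gamma>0$ such that, for $0<\rho\le1$,

$$
\limsup_{T\to\infty}\Big|\langle\omega_r^2\mathbf 1_{\{R>\rho\}}\rangle_T-\Gamma\log\frac1\rho\Big|\le C. \tag{6}
$$

*Remark 1.* These assumptions concern only the reference. They describe a velocity that is spread over a two-dimensional neighborhood of the origin. Section VI verifies them, and computes $\Gamma$, for nondegenerate quasi-periodic references. They exclude periodic references, including those simulated in [1].

Summing (5) over dyadic ranges of $R$ gives an estimate that we use repeatedly:

$$
\|R^{-j}\mathbf 1_{\{R>\rho\}}\|_q\le C\rho^{-j+2/q}
\qquad(j>0,\ 1\le q\le\infty,\ jq>2). \tag{7}
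$$

**Problem 1.** For $s\in[2,\infty]$, let $J_s^*(\varepsilon)$ be the infimum of $J$ over all trajectories with $\|e\|_s\le\varepsilon$. Under Assumptions 1–3:

- **P1.1** determine $J_s^*(\varepsilon)$ up to a bounded term as $\varepsilon\to0$;
- **P1.2** attain this value with a locally Lipschitz feedback $u=\kappa(x,r)$.

The case $s=2$ concerns the root-mean-square error. The case $s=\infty$ concerns the ultimate bound on the position error.

## IV. THE OPTIMAL TRADE-OFF

### A. A Lower Bound for All Inputs

The first result places no causality or continuity requirement on the controller. The robot may reverse as often as it likes.

**Theorem 1.** *Let Assumptions 1–3 hold, let $s\in[2,\infty]$, and let $0<\varepsilon\le1$. Every trajectory satisfies*

$$
\|e\|_s\le\varepsilon\ \Longrightarrow\ \langle\omega^2\rangle\ge\frac{\Gamma}{2+2/s}\log\frac1\varepsilon-C, \tag{8a}
$$

$$
\|\dot e\|_s\le\varepsilon\ \Longrightarrow\ \langle\omega^2\rangle\ge\frac{\Gamma}{1+2/s}\log\frac1\varepsilon-C. \tag{8b}
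$$

*In particular, $e(t)\to0$ implies $J=\infty$.*

*Proof.* We first show that effort can be saved only by misaligning the heading. We then bound the misalignment by the tracking error. We may assume that $\langle\omega^2\rangle<\infty$ and that $\varepsilon$ is small.

Where $R>0$, let $\phi=\theta-\arg w$, $S=\sin\phi$, and $P=\sin\phi\cos\phi$. Then

$$
\omega=\omega_r+\dot\phi,\qquad \dot\phi=\dot P+2S^2\dot\phi,\qquad n_\perp\cdot\dot e=RS .
$$

Fix $\mu\in(0,1/2]$ and put $\zeta=\chi(R/\mu)$. Expressions containing a factor $\zeta$ are taken to be zero where $R\le\mu$. Assumption 1 gives $|\omega_r|+|\dot\zeta|\le C/R$ and $|\dot\omega_r|\le C/R^2$ almost everywhere.

Expand $\omega^2\ge\zeta^2(\omega_r+\dot\phi)^2$. The cross term is

$$
2\zeta^2\omega_r\dot\phi=\frac{d}{dt}(2\zeta^2\omega_rP)-2P\frac{d}{dt}(\zeta^2\omega_r)+4\zeta^2\omega_rS^2\dot\phi .
$$

The last term is at least $-\frac12\zeta^2\dot\phi^2-8\zeta^2\omega_r^2S^4$. Since $|P|\le|S|$ and $S^4\le|S|$, we obtain

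$$
\omega^2\ge\zeta^2\omega_r^2+\tfrac12\zeta^2\dot\phi^2+\frac{d}{dt}(2\zeta^2\omega_rP)-C\frac{\zeta|S|}{R^2}.
$$

The function $\zeta^2\omega_rP$ is bounded, so its derivative averages to zero. Put $X=\|\zeta\dot\phi\|_2<\infty$ and $D=\langle\zeta|S|/R^2\rangle$. By (6),

$$
\langle\omega^2\rangle\ge\Gamma\log\frac1\mu-C+\frac{X^2}{2}-CD. \tag{9}
$$

Let $s'$ be the exponent conjugate to $s$. If $\|\dot e\|_s\le\varepsilon$, then $R|S|\le|\dot e|$ and (7) give

$$
D\le\varepsilon\|\zeta R^{-3}\|_{s'}\le C\varepsilon\mu^{-1-2/s}.
$$

Choosing $\mu^{1+2/s}=\varepsilon$ proves (8b).

Now suppose that $\|e\|_s\le\varepsilon$. Differentiating $e_\perp$ gives $RS=\frac{d}{dt}(e_\perp)+\omega e_\parallel$. Multiply this identity by $g=\zeta^2S/R^2$ to get

$$
\frac{\zeta^2S^2}{R}=\frac{d}{dt}(ge_\perp)-\dot g\,e_\perp+g\omega e_\parallel
\le\frac{d}{dt}(ge_\perp)+C|e|\Big(\frac{\zeta}{R^3}+\frac{\zeta^2|\dot\phi|}{R^2}\Big).
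$$

Since $\|e\|_2<\infty$, every interval $[T,T+1]$ contains a time at which $|e|=O(\sqrt T)$. We integrate up to that time. The left side is nonnegative, and the boundary term is $o(T)$.

Hölder's inequality with $1/q=1/2-1/s$, followed by (7), now yields

$$
\Big\langle\frac{\zeta^2S^2}{R}\Big\rangle
\le C\varepsilon\big(\|\zeta R^{-3}\|_{s'}+X\|\zeta R^{-2}\|_q\big)
\le C\varepsilon\mu^{-1-2/s}(1+X).
$$

By the Cauchy–Schwarz inequality and (7),

$$
D^2\le\Big\langle\frac{\zeta^2S^2}{R}\Big\rangle\big\langle R^{-3}\mathbf 1_{\{R>\mu\}}\big\rangle\le C\varepsilon\mu^{-2-2/s}(1+X).
$$

Choose $\mu^{2+2/s}=\varepsilon$. The function $X^2/2-C\sqrt{1+X}$ is bounded below on $[0,\infty)$, so (9) proves (8a). ∎

### B. A Smooth Feedback That Attains the Bound

Fix $\mu\in(0,1/3]$, and set $\beta=\exp(-1/\mu)$ and $k=48$. Note that $\beta\le\min\{\mu,1/10\}$. Define the commanded velocity and its derivative by

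$$
z=w-\frac e\mu,\qquad \dot z=\alpha-\frac{vn-w}{\mu}.
$$

Both are functions of $(x,r)$. Let $\varphi\in[-\pi,\pi]$ represent the angle $\theta-\arg z$, with $\varphi=0$ when $z=0$.

The heading correction uses the smooth $2\pi$-periodic function

$$
f(\varphi)=\frac{\sin\varphi}{\sqrt{\cos^2(\varphi/2)+\beta^2}} .
$$

We call the set $\cos(\varphi/2)\le\beta$ the *layer*. It consists of the headings that are almost opposite to $z$. With $b=\cos(\varphi/2)$,

$$
f=\frac{2b\sin(\varphi/2)}{\sqrt{b^2+\beta^2}},\qquad
f'=\frac{b^2}{\sqrt{b^2+\beta^2}}-\frac{(1-b^2)\beta^2}{(b^2+\beta^2)^{3/2}} .
$$

These formulas imply

$$
\begin{aligned}
&\varphi f\ge0,\quad |f|\le|\varphi|,\quad f'\le1&&\text{everywhere},\\
&|f|\ge|\varphi|/3&&\text{outside the layer},\\
&|\sin\varphi|\le2\beta,\quad f'\le1-\tfrac1{4\beta}&&\text{in the layer}.
\end{aligned} \tag{10}
$$

The proposed feedback is

$$
\begin{aligned}
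\omega&=\chi\Big(\frac{2|z|}{\mu}\Big)\frac{z\times\dot z}{|z|^2}-\frac{k}{\mu^2}\,\chi\Big(\frac{|z|}{\mu}\Big)|z|f(\varphi),\\
a&=n\cdot\dot z+\omega z_\perp-\frac{v-z_\parallel}{\mu}.
\end{aligned} \tag{11}
$$

We set $\omega=0$ for $|z|\le\mu/2$, so that (11) is a $C^\infty$ function of $(x,r)$. It requires no knowledge of $\Gamma$, $V$, or $Y$. Aligning a body axis with a commanded vector, and switching off the singular terms near zero, are ideas found in [8], [9]. What has to be shown is that this particular scaling is optimal.

Lemmas 2 and 3 and Theorem 4 are proved in *scaled units*. Times and velocities are divided by $\mu$, and lengths are divided by $\mu^2$. Accelerations and long-run time fractions are unchanged, and $\omega$ is multiplied by $\mu$. In these units $z=w-e$, $|w|\le V/\mu$, and $|\alpha|\le Y$. With $m=v-z_\parallel$, the closed loop satisfies

$$
\begin{gathered}
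\dot m=-m,\qquad \dot e=-e-z_\perp n_\perp+mn,\qquad \dot z=\alpha-\dot e,\\
\dot\varphi=-k\chi(|z|)|z|f(\varphi)\quad\text{when }|z|>1 .
\end{gathered} \tag{12}
$$

The first lemma needs neither Assumptions 2–3 nor a no-deadlock hypothesis.

**Lemma 2.** *Consider any $C^2$ reference with $|w|\le V$ and $|\alpha|\le Y$. Under (11), all solutions exist for all $t\ge0$, the error $\xi$ is uniformly ultimately bounded, and $\|e\|_\infty\le C\mu^2$. The constant depends only on $V$ and $Y$.*

*Proof.* In scaled units, let

$$
U=|e|+\frac{H(|z|)\,|\varphi|}{4\pi},\qquad H(\rho)=\min\{1,(\rho-2)_+\}.
$$

This function is locally Lipschitz along solutions. By (12), $|\dot z|\le Y+|e|+|z_\perp|+|m|$. Hence, almost everywhere,

$$
\dot U\le-\tfrac34|e|+\tfrac Y4+\tfrac54|m|+\Big[\tfrac54|z_\perp|-\tfrac{k}{4\pi}H(|z|)\,|z||f|\Big].
$$

We bound the bracket using $|z_\perp|=|z||\sin\varphi|$ and (10).

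- If $|z|<3$, it is at most $15/4$.
- If $|z|\ge3$ and $\varphi$ is outside the layer, it is nonpositive, because $k/(12\pi)>5/4$.
- In the layer, $|z_\perp|\le2\beta(V/\mu+|e|)\le2V+|e|/5$, so it is at most $5V/2+|e|/4$.

Since $U\le|e|+1/4$, we get $\dot U\le-U/2+C+2|m|$. Moreover, $m$ decays exponentially.

Thus $(e,m)$ remains bounded, uniformly over bounded sets of initial errors. After a time that is uniform over such sets, $|e|\le C$ and $|m|\le1$. In the original units this gives $|e|\le C\mu^2$ and, by (12), $|\dot e|\le V+C\mu$. ∎

The heading $\varphi=\pi$ is an unstable equilibrium of (12). A solution can linger near it and then turn at high speed, which is expensive. We show that this is rare, because the layer expands phase volume while the errors remain bounded. Arguments of this kind underlie Ruelle's positivity of entropy production [13] and Rantzer's dual Lyapunov theorem [14].

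**Lemma 3.** *Fix a reference as in Lemma 2. Let $\Lambda(t)$ be the indicator that $|z|\ge2\mu$ and $\varphi$ is in the layer. For Lebesgue-almost every initial state, $\langle\Lambda\rangle\le C\beta/\mu$.*

*Proof.* Use the scaled coordinates $(e,\theta,m)$. At each time they are related to $x$ by a diffeomorphism with constant Jacobian.

We bound the divergence $\Delta$ of the closed-loop vector field. The equations $\dot e=(m+n\cdot(w-e))n-w$ and $\dot m=-m$ each contribute $-1$. At fixed $(e,m)$, the vector $z$ does not depend on $\theta$, and

$$
|\partial_\theta\dot z|=|z_\perp n+(m+z_\parallel)n_\perp|\le|z|+|m|.
$$

The first term of $\omega$ vanishes for $|z|\le1/2$. Its $\theta$-derivative therefore has magnitude at most $1+2|m|$. Applying (10) to the second term gives

$$
\Delta\ge-3-2|m|-k|z|+\frac{k}{2\beta}\Lambda .
$$

Let $\mathcal B$ be a bounded open set of initial states. By the proof of Lemma 2, its images under the flow have uniformly bounded volume. Liouville's formula gives

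$$
\sup_{T\ge0}\int_{\mathcal B}\exp\Big(\int_0^T\Delta\,dt\Big)dx_0<\infty .
$$

It follows that $\sum_{i\ge1}i^{-2}\exp(\int_0^i\Delta\,dt)$ is integrable over $\mathcal B$, and hence finite almost everywhere.

For almost every initial state, then, $\limsup_{i\to\infty}\langle\Delta\rangle_i\le0$. Eventually $|z|\le C/\mu$, and $m\to0$. The lower bound on $\Delta$ now gives $\langle\Lambda\rangle\le C\beta/\mu$. Countably many sets $\mathcal B$ cover the state space. ∎

We can now state the second main result, in the original units.

**Theorem 4.** *Let Assumptions 1–3 hold and let $\mu\in(0,1/3]$. For almost every initial state, the feedback (11) satisfies*

$$
\begin{gathered}
J\le\Gamma\log\frac1\mu+C,\\
\|e\|_s\le C\mu^{2+2/s}\quad(2\le s\le\infty),\qquad
\|\xi\|_s\le C\mu^{1+2/s}\quad(2\le s<\infty).
\end{gathered} \tag{13}
$$

*Consequently, for every $s\in[2,\infty]$,*

$$
J_s^*(\varepsilon)=\frac{\Gamma}{2+2/s}\log\frac1\varepsilon+O(1)\qquad(\varepsilon\to0).
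$$

*For $2\le s<\infty$, the least effort subject to $\|\xi\|_s\le\varepsilon$ is $\frac{\Gamma}{1+2/s}\log\frac1\varepsilon+O(1)$.*

*Proof.* Take an initial state for which Lemma 3 holds, and work in scaled units. After a finite time, $|e|\le C$, $|m|\le1$, $|z|\le C/\mu$, and $|\dot z|\le C+|z|$.

Fix $j\ge1$ and let $U_j=(|z|-2)_+^j|\varphi|$. Almost everywhere on $\{|z|>2\}$,

$$
\dot U_j\le j|z|^{j-1}(C+|z|)|\varphi|-k(|z|-2)^j|z||f|.
$$

Outside the layer, the negative term has order $|z|^{j+1}|\varphi|$ for large $|z|$. So there is a constant $C_j\ge3$, independent of $\mu$, such that $\dot U_j\le-|z|^j|\varphi|$ whenever $|z|>C_j$ and $\Lambda=0$. Including the remaining cases,

$$
\dot U_j+|z|^j|\varphi|\le C\,\mathbf 1_{\{|z|\le C_j\}}+C\mu^{-j}\Lambda .
$$

The condition $|z|\le C_j$ forces the original reference speed to be at most $C\mu$. Since $U_j$ is bounded, (5) and Lemma 3 give

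$$
\langle|z|^j|\varphi|\rangle\le C\mu^2+C\beta\mu^{-j-1}\le C\mu^2 .
$$

Put $N=|z||\varphi|$. Then $|z_\perp|\le N$ and $\langle N^j\rangle\le C\mu^2$. Young's convolution inequality, applied to the stable equation for $e$ in (12), gives $\|e\|_j\le\|N\|_j$. The same equation then gives $\|\dot e\|_j\le2\|N\|_j$. Thus $E=N+|e|+|\dot e|$ satisfies

$$
\langle E^j\rangle\le C\mu^2\qquad\text{for each fixed }j\ge1. \tag{14}
$$

Taking $j=s$ and restoring the units proves the error bounds for finite $s$. Lemma 2 covers $s=\infty$.

To bound the effort, let $G(z)=\chi(2|z|)z/|z|^2$. This map is bounded and globally Lipschitz. In scaled units, (11) gives $|\omega-G(w)\times\alpha|\le CE$, and $G(w)\times\alpha$ is bounded. Therefore, eventually,

$$
\omega^2\le(G(w)\times\alpha)^2+C(E+E^2),\qquad
|a|\le|\dot z|+|\omega|N+|m|\le C(1+E^2).
$$

Returning to the original units divides the first inequality by $\mu^2$, and its main term becomes $\chi(2R/\mu)^2\omega_r^2$. By (14) and (6),

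$$
\langle\omega^2\rangle\le\langle\omega_r^2\mathbf 1_{\{R>\mu/2\}}\rangle+C\le\Gamma\log\frac1\mu+C,\qquad \langle a^2\rangle\le C .
$$

This proves (13). Finally, choose $\mu$ so that the relevant error bound equals $\varepsilon$, and compare with Theorem 1. ∎

Thus (11) solves Problem 1. For these references, preview, memory, and discontinuous switching can together save only a bounded amount of average effort.

*Remark 2.* The feedback is very steep in the layer, and we make no claim about sampling or measurement noise. The choice $\beta=\exp(-1/\mu)$ serves all $s$ at once. The proof shows that $\beta=\mu^7$ suffices for $s=2$ and $s=\infty$. We do not claim that (8b) is attained for $s=\infty$.

## V. THE EFFORT OF THE RELAXED QP

We now fix $Q$, $K_p$, $K_d$, and the bias parameters, and let $p$ grow. We take $\sigma\le1$. Then (4) gives $|\ddot e|\le C(1+|\xi|)$, so solutions exist for all time. Assumptions 1–3 are in force throughout this section.

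The source of the loss is that each near-stop delivers a short impulse through the slack. Fixed gains need a time of order one to remove the resulting error, whereas (11) removes its error in a time of order $\mu$.

Fix $L\ge1$. Call a time *transversal* if $R>0$ and $|w\times\alpha|\ge R/L$. Let $\mathcal T(\rho,\rho')$ be the set of transversal times with $\rho<R\le\rho'$.

At the other times with $R>0$, we have $\omega_r^2\le L^{-2}R^{-2}$. By (5), these times contribute at most $C/L^2$ to the average of $\omega_r^2$ in each dyadic range of $R$. Hence (6) implies, for $0<\rho<\rho'\le1$,

$$
\liminf_{T\to\infty}\langle\omega_r^2\mathbf 1_{\mathcal T(\rho,\rho')}\rangle_T\ge\Big(\Gamma-\frac{C_0}{L^2}\Big)\log\frac{\rho'}\rho-C_0, \tag{15}
$$

where $C_0$ does not depend on $L$. From here on, other constants may depend on $L$.

Let $t_0$ be transversal, and write $w_0,\alpha_0,R_0$ for the values at $t_0$. Taking cross products with $\alpha_0$ and with $w_0$ shows that

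$$
|w_0+\tau\alpha_0|\ge\max\{R_0/(LY),\ |\tau|/L\}.
$$

Since $\alpha$ is Lipschitz, there are $c_0,h\in(0,1]$, independent of $t_0$, such that

$$
R(t_0+\tau)\ge c_0(R_0+|\tau|)\qquad(|\tau|\le h). \tag{16}
$$

We discard the times $t_0<h$, which does not affect any average.

Define the local error $F(t)=\int_{t-h}^{t+h}|e|$. By (16), each interval of length $2h$ meets $\mathcal T(\rho,2\rho)$ in a set of measure at most $C\rho$. Hölder's inequality and Fubini's theorem give

$$
\langle F^s\mathbf 1_{\mathcal T(\rho,2\rho)}\rangle\le C\rho\|e\|_s^s\quad(s<\infty),\qquad \|F\|_\infty\le2h\|e\|_\infty . \tag{17}
$$

The next lemma describes a single near-stop, whatever the earlier history of the solution.

**Lemma 5.** *There is $M\ge1$, independent of $p$, with the following property. Suppose that $t_0$ is transversal, $M\sigma\le R_0\le1/M$, and a solution under (3) has $F_0:=F(t_0)\le R_0/M$. Then*

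$$
|\xi(t_0)|\le C\Big(F_0+\frac{\sigma^2}{R_0}\Big),\qquad F_0\ge c\,\frac{\sigma^2}{R_0}. \tag{18}
$$

*Proof.* Shift $t_0$ to zero. The constants in this proof do not depend on $M$, which is chosen last.

We first bound $\xi$ at the ends of the window. On an interval $I$ of length $\ell\le1$, comparing $e$ with its first-order Taylor polynomial gives

$$
\sup_I|\xi|\le C\Big(\ell\sup_I|\ddot e|+\ell^{-2}\int_I|e|\Big). \tag{19}
$$

Take $I=[-h,-h+\ell]$ or $I=[h-\ell,h]$, with $\ell\le h/2$. We have $|\ddot e|\le C(1+|\xi|)$ and $F_0\le M^{-2}$. Choosing first $\ell$ small and then $M$ large, we obtain $\sup_I|\xi|\le c_0h/4$.

By (16), $|v|=|w+\dot e|\ge c_0h/4$ on $I$. Hence $|\delta|\le C\sigma^2$ there. Apply (19) again with $\ddot e=\delta-K_d\dot e-K_pe$, absorbing the gain terms for small $\ell$. This gives

$$
|\xi(\pm h)|\le C(F_0+\sigma^2). \tag{20}
$$

Next we propagate the bound from $-h$. For large $M$, (20) gives $|\xi(-h)|<c_0R_0/2$. As long as $|\xi|\le c_0R_0/2$, equations (16) and (4) give

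$$
|v(\tau)|\ge\frac{c_0}2(R_0+|\tau|),\qquad |\delta(\tau)|\le\frac{C\sigma^2}{(R_0+|\tau|)^2}.
$$

The integral of the second bound is at most $C\sigma^2/R_0$. Variation of constants in (4) yields

$$
|\xi|\le C(F_0+\sigma^2/R_0)\le CR_0/M .
$$

For large $M$ this is strictly below $c_0R_0/2$. The estimates therefore hold on all of $[-h,h]$, which proves the first inequality in (18).

Finally, we compute the impulse. On this window $\eta=\alpha_0+O(R_0+|\tau|)$, so

$$
-\alpha_0\cdot\delta=\frac{\sigma^2(n_\perp\cdot\alpha_0)^2}{\sigma^2+v^2}+O\Big(\frac{\sigma^2}{R_0+|\tau|}\Big).
$$

The first term is nonnegative. For large $M$ we have $R_0\le h$, and for $|\tau|\le R_0$ we have $\dot y=w_0+\tau\alpha_0+O(R_0/M)$. At these times

$$
|v|\le CR_0,\qquad |v|\,|n_\perp\cdot\alpha_0|=|\dot y\times\alpha_0|\ge\frac{R_0}{2L}.
$$

The first term is thus at least $c\sigma^2/R_0^2$ for $|\tau|\le R_0$. Integrating gives

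$$
\Big|\int_{-h}^h\delta\Big|\ge c\frac{\sigma^2}{R_0}-C\sigma^2\log\frac2{R_0}.
$$

On the other hand, (4) and (20) give

$$
\Big|\int_{-h}^h\delta\Big|=\Big|\big[\dot e+K_de\big]_{-h}^{h}+K_p\int_{-h}^he\Big|\le C(F_0+\sigma^2).
$$

Since $R_0\le1/M$, the second inequality in (18) follows for large $M$. ∎

**Theorem 6.** *Let Assumptions 1–3 hold. Fix all parameters of (2) except $p$, and fix $s\in[2,\infty]$ and $\gamma\in(0,\Gamma)$. For all sufficiently large $p$, every closed-loop solution with $\varepsilon:=\|e\|_s<\infty$ satisfies*

$$
\varepsilon\ge c\,p^{-(1+1/s)/2},\qquad
J\ge\frac{\Gamma-\gamma}{1+1/s}\log\frac1\varepsilon-C. \tag{21}
$$

*Proof.* Choose $L$ with $C_0/L^2\le\gamma/2$, and take $M$ from Lemma 5.

By (15), there is a fixed integer $i_0$ such that $\mathcal T(M\sigma,2^{i_0}M\sigma)$ contributes at least $1$ to the average of $\omega_r^2$. Here $p$ is taken so large that $2^{i_0}M\sigma\le1/M$. On this set $\omega_r^2\le C\sigma^{-2}$. Hence, for some $\rho=2^iM\sigma$ with $0\le i<i_0$,

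$$
\langle\mathbf 1_{\mathcal T(\rho,2\rho)}\rangle\ge c\sigma^2 .
$$

At each time in $\mathcal T(\rho,2\rho)$, either $F>R/M\ge\sigma$ or Lemma 5 applies. In both cases $F\ge c\sigma$. By (17), $\varepsilon\ge c\sigma^{1+1/s}$, which is the first claim.

For the second claim we may assume $\varepsilon\le1$. Put $\rho_*=\varepsilon^{1/(1+1/s)}$, so that $\rho_*\ge c\sigma$. Let $0<\lambda\le1/M$, and consider a transversal time with

$$
\sigma/\lambda\le R\le1/M,\qquad F\le\lambda R .
$$

Lemma 5 gives $|\xi|\le C\lambda R$, with $C$ independent of $\lambda$. By transversality, the numerator of $\omega$ in (3) is $(1+O(\lambda))\,w\times\alpha$. The denominator is $(1+O(\lambda))R^2$. Thus

$$
\omega^2\ge(1-C\lambda)\,\omega_r^2
$$

at every such time. Fix $\lambda$ so small that $(1-C\lambda)(\Gamma-\gamma/2)\ge\Gamma-\gamma$.

Let $\rho_1=K\rho_*$, where the constant $K>2h/\lambda$ is large enough that $\rho_1\ge\sigma/\lambda$. If $\rho_1\ge1/M$, then $\log(1/\varepsilon)\le C$ and there is nothing to prove. Otherwise, consider the exceptional times in $\mathcal T(\rho_1,1/M)$, at which $F>\lambda R$.

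For $s=\infty$, there are eventually no such times, by (17). For finite $s$, Markov's inequality and (17) bound their contribution to the average of $\omega_r^2$ within $\mathcal T(\rho,2\rho)$ by

$$
\frac{C}{\rho^2}\cdot\frac{\rho\,\varepsilon^s}{(\lambda\rho)^s}\le C\Big(\frac{\rho_*}{\rho}\Big)^{s+1}.
$$

The sum of these bounds over $\rho=2^i\rho_1$, $i\ge0$, is at most $C$.

Applying (15) to $\mathcal T(\rho_1,1/M)$ and removing the exceptional times gives $\langle\omega^2\rangle\ge(\Gamma-\gamma)\log(1/\rho_*)-C$. This is the second claim. ∎

As $\gamma\to0$, the coefficient in (21) tends to twice the optimal coefficient of Theorem 4, for every $s\in[2,\infty]$.

*Remark 3.* The estimate in the proof of [1, Thm. 3] has order $1/p$ on intervals where the speed exceeds a fixed positive value. For the present references, that order cannot hold over the whole motion. By (21) with $s=\infty$, the ultimate position error is at least $c\,p^{-1/2}$ from every initial state, whether or not the deadlock set is visited.

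## VI. EXAMPLES

### A. Quasi-Periodic References

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge2$, and let $\mathcal H^{d-2}$ denote Hausdorff measure.

**Proposition 7.** *Let $w(t)=W(\vartheta_0+\nu t)$, where $W:\mathbb T^d\to\mathbb R^2$ is smooth and the entries of $\nu$ are rationally independent. Suppose that $0$ is a regular value of $W$, and that $DW\nu\ne0$ at some zero of $W$. Then, for every $\vartheta_0$, Assumptions 1–3 hold with*

$$
\Gamma=\frac{\pi}{(2\pi)^d}\int_{\{W=0\}}\frac{|DW\nu|^2}{\sqrt{\det(DW\,DW^\top)}}\,d\mathcal H^{d-2}. \tag{22}
$$

*Proof.* Assumption 1 follows from compactness of the torus. Choose $\rho_0\in(0,1)$ so that $W$ is a submersion on $\{|W|\le2\rho_0\}$. Conditions (5) and (6) are immediate for $\rho\ge\rho_0$.

For $\rho<\rho_0$, their integrands are Riemann integrable on the torus. By Weyl's equidistribution theorem, their time averages converge to torus averages.

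By the coarea formula, the distribution of $W$ has a bounded density near zero. This proves (5). The matrix

$$
\Sigma(g)=\frac1{(2\pi)^d}\int_{\{W=g\}}\frac{(DW\nu)(DW\nu)^\top}{\sqrt{\det(DW\,DW^\top)}}\,d\mathcal H^{d-2}
$$

is smooth for $|g|\le\rho_0$, because these fibers are compact and regular. Writing $g^\perp=(-g_2,g_1)$, the limiting average in (6) is

$$
\int_{\rho<|g|<\rho_0}\frac{(g^\perp)^\top\Sigma(g)\,g^\perp}{|g|^4}\,dg+O(1).
$$

Substitute $\Sigma(g)=\Sigma(0)+O(|g|)$ and integrate in polar coordinates. The result is $\pi\operatorname{tr}\Sigma(0)\log(1/\rho)+O(1)$. This gives (22), and $\Gamma>0$ by the hypothesis on $DW\nu$. ∎

### B. Lissajous References

Let $y_{\rm ref}=(A_1\sin\nu_1t,\ A_2\sin\nu_2t)$, with positive parameters and $\nu_1/\nu_2$ irrational. The map $W=(A_1\nu_1\cos\vartheta_1,\ A_2\nu_2\cos\vartheta_2)$ has four zeros, all regular. Formula (22) gives

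$$
\Gamma=\frac{A_1^2\nu_1^4+A_2^2\nu_2^4}{\pi A_1A_2\nu_1\nu_2}.
$$

For the curve $(\sin t,\sin\sqrt2\,t)$ of the Introduction, $\Gamma=5/(\pi\sqrt2)$. Its velocity never vanishes, since $\sqrt2$ is not a ratio of odd integers. The table lists the leading coefficient of $\log(1/\varepsilon)$ in the effort.

| Position requirement | Optimum, attained by (11) | Relaxed QP as $p\to\infty$, other parameters fixed |
|---|---|---|
| Root-mean-square error $\varepsilon$ | $\Gamma/3$ | at least $2\Gamma/3$ |
| Ultimate bound $\varepsilon$ | $\Gamma/2$ | at least $\Gamma$ |

Equivalently, the least root-mean-square error for a large effort budget $J$ is $\Theta(\exp(-3J/\Gamma))$. The relaxed QP achieves at best the square root of this error, up to an arbitrarily small change in the exponent.

## VII. CONCLUSION

For references that satisfy Assumptions 1–3, the zero-velocity singularity imposes a logarithmic cost in average effort on every controller. We determined this cost up to an additive constant and attained it, from almost every initial state, with a smooth time-invariant feedback and unconstrained inputs. Raising only the slack penalty of the relaxed QP costs asymptotically at least twice as much. Whether the QP reaches the optimal coefficient when its gains grow with the penalty remains open.
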